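\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mechanism}{Mechanism}

\newcommand{\cands}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\operatorname{top}}

\title{How Many Bits of Passion Does Metric Social Choice Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and $m$ candidates lie in an unknown metric space, and we wish to elect a candidate whose total distance to the voters is small. With rankings alone, the best deterministic distortion is 3. Abramowitz, Anshelevich and Zhu showed that one extra bit about preference strength lowers it to 1.83 for two candidates, and that exact strengths give 2 for any number of candidates. We determine how much extra information such improvements require as $m$ grows. We consider deterministic one-round mechanisms in which every voter submits her ranking and one of $K=2^b$ messages, computed from her preference strengths by a common function that ignores the candidates' names. There are three thresholds. Distortion below 3 is possible if and only if $m<2^K$, so a single bit is useless from four candidates on. Distortion $3-\eps$, for small fixed $\eps>0$, takes $\log_2 m-O(1)$ bits. Distortion $2-\eps$, for fixed $0<\eps\le 0.01$, takes $\Theta(\log^2 m)$ bits. In between, ballots with $L\log_2 m-\omega(1)$ extra bits, for a fixed integer $L\ge1$, have distortion at least $2+1/(2^L-1)-o(1)$.
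\end{abstract}

\section{Introduction}
A ranking says which of two candidates a voter prefers, but not whether she cares. When voters and candidates are points of a metric space, the price of this omission is known exactly: a deterministic rule that sees only rankings can guarantee three times the optimal social cost, and no better \cite{ABEPS,GHS}.

Abramowitz, Anshelevich and Zhu \cite{AAZ} proposed to learn a little about the \emph{strength} of each preference, meaning the ratio of a voter's distances to two candidates. With two candidates, asking every voter whether her preference is strong reduces the distortion from 3 to $2\sqrt2-1\approx1.83$. With $m$ candidates their mechanisms ask for much more. One of them puts the same question about every pair, which amounts to $\Theta(m)$ bits on top of the ranking. Their best bound, 2, uses the exact strengths.

This leaves open whether a small amount of passion still goes a long way when there are many candidates. A bound for one particular ballot cannot settle the matter, since a better question might always exist. We therefore let the designer choose the question freely, and limit only the number of possible answers.

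\subsubsection*{Model and Notation}
There are $n$ voters and a set $\cands$ of $m\ge2$ candidates, located in a metric space $d$, possibly with several at one point. The social cost of a candidate is $SC(P)=\sum_i d(i,P)$. We write $SC_U(P)$ for the sum over a set $U$ of voters. Voter $i$ submits a strict ranking $\succ_i$ such that $P\succ_i Q$ only if $d(i,P)\le d(i,Q)$; ties may be broken in any way. Her first choice is $\tp(i)$, and $t_i=d(i,\tp(i))$. Her \emph{distance vector} $a_1\le\dots\le a_m$ lists her distances in the order of her ranking. To know her preference strengths is to know this vector up to scale.

A \emph{mechanism with $K$ messages} consists of a scale-invariant function from distance vectors to $\{1,\dots,K\}$, which every voter evaluates truthfully, and a deterministic rule that elects a candidate from the rankings and messages. We say that it uses $b=\log K$ extra bits; logarithms are to base 2. Thus all voters answer the same question, and the question may refer to positions in the ranking but not to names. Every threshold ballot of \cite{AAZ} is determined by a ranking and such a message.

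A mechanism has distortion at most $\delta$ if, for every $n$ and every instance, the winner $W$ satisfies $SC(W)\le\delta\cdot SC(Z)$ for all $Z\in\cands$. Let $\delta(m,K)$ be the infimum of the distortion over all mechanisms with $m$ candidates and $K$ messages. Then $\delta(m,K)\le\delta(m,1)=3$.

\subsubsection*{Our Contributions}
Table \ref{tab} summarizes the results. The first is an exact characterization:
\[
\delta(m,K)<3\quad\text{if and only if}\quad m<2^K .
\]
So one extra bit helps with up to 3 candidates, two bits with up to 15, and three bits with up to 255. Beyond these numbers, no choice of question improves on plain rankings in the worst case.

An improvement that does not vanish as $m$ grows needs exponentially more bits. We show that $\delta(m,K)\ge3-12\sqrt{K/m}$, while $m$ messages suffice for a small constant improvement. This lower bound is the first step of a staircase. Each further $\log m$ bits lets it drop by one step, through $3,\frac73,\frac{15}7,\dots$, and it converges to 2.

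Finally, improving the bound 2 of \cite{AAZ} by any constant requires $\Omega(\log^2m)$ bits, and we give a mechanism with $O(\log^2m)$ bits and distortion at most 1.99. The difficulty is that a voter's distances may span up to $m$ different scales, and she cannot know on which of them the election will be decided. Our mechanism rests on the observation that almost all voters, apart from those at one location, can narrow this down to $O(\log m)$ scales by counting candidates.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Distortion & Necessary & Sufficient\\ \hline
Below 3 & $b>\log\log m$ (Thm.~\ref{thm:lb3}) & $b>\log\log m$ (Thm.~\ref{thm:any})\\ \hline
$3-\eps$ & $b\ge\log m-O(1)$ (Cor.~\ref{cor}) & $b=\log m$, for small $\eps$ (Thm.~\ref{thm:const})\\ \hline
$2+\frac1{2^L-1}-\eps$ & $b\ge L\log m-O(1)$ (Cor.~\ref{cor}) & $b=O(\log^2m)$ (Thm.~\ref{thm:two})\\ \hline
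$2-\eps$ & $b=\Omega(\log^2m)$ (Cor.~\ref{cor}) & $b=O(\log^2m)$, for $\eps\le0.01$ (Thm.~\ref{thm:two})\\ \hline
\end{tabular}
\caption{Extra bits per voter. Here $\eps>0$ and the integer $L\ge1$ are fixed.}
\label{tab}
\end{table}

The purpose of our mechanisms is to locate these thresholds, and their constants are not optimized. The gap below 3 in the first row comes from a compactness argument, the $\eps$ that we obtain in the second row is tiny, and the constant in $O(\log^2m)$ is large.

\section{Related Work and Discussion}
Anshelevich et al.\ \cite{ABEPS} introduced metric distortion and proved the lower bound of 3. Gkatzelis, Halpern and Shah \cite{GHS} matched it, and Kizilkaya and Kempe \cite{KK} gave a simpler rule. These ordinal rules already improve on the bound 3.35 that \cite{AAZ} obtains from rankings and one threshold. We know of no published deterministic mechanism that improves, for arbitrary $m$, on the bound 2 for exact strengths. Randomized rules can beat 3 from rankings alone \cite{CRWW}, and our lower bounds do not cover them.

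\paragraph{Particular ballots.}
The closest later work studies specific formats, both of which fit our model. Anshelevich, Filos-Ratsikas, Jerrett and Voudouris \cite{AFJV} let each voter approve the candidates within a fixed factor of her nearest one. They obtain distortion $1+\sqrt2$ when the distances between candidates are known. For rankings and approvals alone they prove a lower bound of $1+\sqrt2$, and give no upper bound below 3 in general metrics. We use their ballot in Section \ref{sec:three}. Abbaszadeh, Ansarifar, Latifian and Seddighin \cite{AALS} add one intensity bit between each two consecutive ranks. Their lower bound tends to 3 as $m$ grows, although this ballot has $m-1$ extra bits.

The hard elections behind our lower bounds are built on known ones: the two-candidate example of \cite{ABEPS}, and the cyclic elections with private candidates of \cite{AFJV}. The steps of our staircase have the form $2+\alpha$ that is familiar from $\alpha$-decisive voters \cite{AP,GHS}. What is new is that such elections can be hidden from \emph{every} short message.

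\paragraph{Communication.}
Kempe \cite{Kempe} bounds metric distortion when voters send only a few bits about their rankings. For us the ranking is free and only cardinal information is charged. For utilities without metric structure, Mandal et al.\ \cite{MPSW} study bits against distortion, and Amanatidis et al.\ \cite{ABFV} obtain constant distortion from $O(\log^2m)$ value queries by locating thresholds within each ranking. Our ballot in Section \ref{sec:two} also records the positions of thresholds. Its counting step normalizes each voter's costs, in the spirit of relative utilitarianism \cite{DM}, and repeatedly eliminates the worst candidate, as Baldwin's rule does.

\section{Preliminaries and Lower Bounds}
We use one result from the literature.

\begin{lemma}[Ranking-Matching Lemma \cite{GHS}]\label{lem:ghs}
Give nonnegative weights with the same positive total to a set of voters and to a set $S$ of candidates. There are a candidate $P\in S$ and numbers $\pi(i,c)\ge0$, whose sum over $c\in S$ is the weight of $i$ and whose sum over $i$ is the weight of $c$, such that $\pi(i,c)>0$ only if $P\succeq_i c$.
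\end{lemma}

Call $P\in\cands$ a \emph{matching winner} if such an assignment $\pi$ exists for $P$ when each candidate has the total weight of the voters who rank it first. Voters have weight 1 unless we say otherwise. By the lemma, some voter's first choice is a matching winner. Fix any candidate $Z$, and write $z_i=d(i,Z)$. If $\pi(i,c)>0$ then $d(i,P)-z_i\le d(c,Z)$. Hence a matching winner satisfies
\begin{equation}\label{eq:match}
SC(P)-SC(Z)\le\sum_{i,c}\pi(i,c)\,d(c,Z)=\sum_jd(\tp(j),Z)\le\sum_j(z_j+t_j)\le2\,SC(Z).
\end{equation}

The next lemma lets us build metric spaces.

\begin{lemma}\label{lem:metric}
Suppose nonnegative numbers $d(i,c)$ and $D$ satisfy $|d(i,c)-d(j,c)|\le D\le d(i,c)+d(j,c)$ for all voters $i\ne j$ and all candidates $c$. Then the $d(i,c)$ are the voter--candidate distances of a metric space.
\end{lemma}

\begin{proof}
Take shortest paths in the graph with an edge of length $d(i,c)$ from each voter $i$ to each candidate $c$. A path between distinct voters has length at least $D$. So a path from $i$ to $c$ whose last edge leaves a voter $j\ne i$ has length at least $D+d(j,c)\ge d(i,c)$.
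\end{proof}

Neither lower bound below uses scale invariance. Both hold even if the voters know their distances in a common unit.

\subsection{When Passion Does Not Help at All}

\begin{theorem}\label{thm:lb3}
If $m\ge2^K$, then $\delta(m,K)=3$.
\end{theorem}

\begin{proof}
Fix a mechanism and a number $X\ge2$. For $k=0,\dots,K$, let $v^k$ be the distance vector whose entry in position $r$ is $X^k/2$ if $r\le2^k$, and $X^{\lceil\log r\rceil}$ otherwise. Two of these vectors, $v^k$ and $v^{k'}$ with $k<k'$, produce the same message.

Take disjoint sets $N_1,N_2$ of $2^{k'-1}$ candidates each. Voter 1 ranks $N_1$ first and then $N_2$. Voter 2 ranks $N_2$ first and then $N_1$. Both rank the other candidates last, in the same order, and both send the common message. By symmetry, assume that the winner is not in $N_1$.

Give voter 1 the vector $v^k$ and voter 2 the vector $v^{k'}$, and let $D=X^{k'}/2$. Voter 2 is at distance $D$ from every member of $N_1\cup N_2$. Voter 1 is within $2D/X$ of every member of $N_1$, and at distance $2D$ from every member of $N_2$. Each other candidate is at the same distance, more than $2D$, from both voters. So Lemma \ref{lem:metric} applies. The members of $N_1$ cost at most $(1+2/X)D$, and all other candidates cost at least $3D$. Let $X\to\infty$.
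\end{proof}

\subsection{A Staircase of Lower Bounds}

\begin{theorem}\label{thm:stair}
Let $k\ge2$ and $L\ge1$ be integers. If $m\ge(2k)^L$ and $K\le m^L(2k)^{-L(L+3)/2}$, then
\[
\delta(m,K)\ge\Big(1-\frac1k\Big)\Big(2+\frac1{2^L-1}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Main idea.} We use distance vectors with $L$ jumps. A short message cannot give the positions of all of them, and we build an election that is decided by a jump whose position is left ambiguous. The candidates before that jump may be private to each voter, but the voters have to agree about the distant candidates.

\medskip\noindent\emph{The vectors.}
Let $s=\lfloor m/(2k)^L\rfloor$ and $s_l=s(2k)^{l-1}$, so that $s_{L+1}\le m$. Let $Y$ be the set of integer sequences $(y_1,\dots,y_L)$ with $s_l<y_l\le2s_l$ for all $l$. Put $g_l=2^{l+1}-1$, so that $g_0=1$ and $g_l=2g_{l-1}+1$. To $y\in Y$ we associate the distance vector whose entry in position $r$ is $g_l$, where $l$ is the number of coordinates of $y$ that are smaller than $r$. Since $s\ge m/(2(2k)^L)$,
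\[
|Y|=s^L(2k)^{L(L-1)/2}\ge k^Lm^L(2k)^{-L(L+3)/2}\ge k^LK.
\]
So at least $k^L$ sequences produce the same message. Arrange them in a tree by reading their coordinates from last to first. Some node has at least $k$ children. That is, for some $l$ there are $k$ sequences with this message that agree in all coordinates after the $l$th, and whose $l$th coordinates $J_1<\dots<J_k$ are distinct.

Let $u^1,\dots,u^k$ be their vectors, and put $G=g_{l-1}$ and $M=s_{l+1}\ge kJ_k$. The entries of $u^j$ are as follows:
\begin{itemize}
\item in positions up to $J_j$ they lie in $[1,G]$, and in positions $J_1,\dots,J_j$ they equal $G$;
\item in positions $J_j+1,\dots,M$ they equal $2G+1$;
\item in later positions they are at least $2G+1$ and do not depend on $j$.
\end{itemize}

\noindent\emph{The election.}
There are $k$ voters, who all send the common message. Choose $M$ candidates, and among them choose $c_1,\dots,c_k$, with indices taken modulo $k$. Voter $i$ ranks $c_{i+j}$ in position $J_j$, for $j=1,\dots,k$. She fills her other positions up to $J_k$ with candidates that are private to her, in the sense that no other voter ranks them this high. There are enough among the chosen candidates, since $M\ge kJ_k$. She fills positions $J_k+1,\dots,M$ with the remaining chosen candidates. All voters rank the other $m-M$ candidates last, in the same order.

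If the winner is some $c_{q+1}$, let $Z=c_q$. Otherwise let $Z=c_1$. Give each voter the vector $u^j$ for which she ranks $Z$ in position $J_j$. Each of $c_1,\dots,c_k$ is then at distance $G$ or $2G+1$ from every voter. A private candidate is at a distance in $[1,2G+1]$ from its owner, and at distance $2G+1$ from everyone else. Every other candidate is at the same distance, at least $2G+1$, from all voters. So Lemma \ref{lem:metric} applies with $D=2G$.

We have $SC(Z)=kG$. All voters but at most one rank the winner below $Z$, so the winner costs at least $(k-1)(2G+1)$. The theorem follows because $G\le2^L-1$.
\end{proof}

\begin{corollary}\label{cor}
Let $b=\log K$, and fix $0<\eps<1$.
\begin{enumerate}
\item[(a)] For all $m$ and $K$, $\delta(m,K)\ge3-12\sqrt{K/m}$.
\item[(b)] For fixed $L$, distortion at most $2+\frac1{2^L-1}-\eps$ requires $b\ge L\log m-O(1)$.
\item[(c)] Distortion at most $2-\eps$ requires $b\ge(1-o(1))\dfrac{\log^2m}{2\log(2\lceil2/\eps\rceil)}$ as $m\to\infty$.
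\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is trivial if $m<16K$. Otherwise take $L=1$ and $k=\lfloor\frac12\sqrt{m/K}\rfloor\ge\frac14\sqrt{m/K}$. For (b), take any fixed $k>3/\eps$. For (c), take $k=\lceil2/\eps\rceil$ and $L=\lfloor\log m/\log(2k)\rfloor$. The theorem then forces $b>L\log m-\frac12L(L+3)\log(2k)\ge\frac12L(L-3)\log(2k)$.
\end{proof}

\section{Distortion Below 3}\label{sec:three}
Following \cite{AFJV}, say that voter $i$ \emph{approves} $c$ if $d(i,c)\le2t_i$. She approves a prefix of her ranking, and we denote its length by $J_i\in\{1,\dots,m\}$.

\subsection{The Fewest Messages That Help}

\begin{mechanism}\label{mech:any}
Voter $i$ sends $\lfloor\log J_i\rfloor$. Elect a candidate whose largest distortion, over all metrics consistent with the ballots, is smallest.
\end{mechanism}

If $m<2^K$, this mechanism uses at most $K$ messages. So the following theorem shows that Theorem \ref{thm:lb3} is exactly tight.

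\begin{theorem}\label{thm:any}
For every $m$, Mechanism \ref{mech:any} has distortion strictly less than 3.
\end{theorem}

\begin{proof}
\emph{Main idea.} If the theorem fails, then in a limiting election every candidate can have distortion 3. For a matching winner this forces equality in \eqref{eq:match}, which puts some voters exactly on a cluster of optimal candidates. The messages force any two such clusters to intersect, and we show that this is impossible.

\medskip\noindent\emph{The limiting election.}
Suppose that for every $k\ge1$ there is a collection of ballots in which every candidate $P$ satisfies $SC(P)>(3-1/k)SC(Z)$ for some $Z$ and some consistent metric. Scale that metric so that $d(P,Z)=1$. Then $SC(Z)\le SC(P)-SC(Z)\le n$.

A \emph{type} is a ranking together with a message, and there are finitely many types. In each of these metrics, average the distances over the voters of each type. Pass to a subsequence along which the share of each type $i$ converges to some $w_i$, and discard the types with $w_i=0$. Pass to a further subsequence along which, for each $P$, the candidate $Z$ is fixed and all distances converge in $[0,\infty]$.

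We obtain one election, whose voters are the types with weights $w_i>0$, and a \emph{scenario} for each $P$. The scenario consists of $Z$ and limiting distances $d(i,c)$ and $d(c,Z)$. These respect the rankings and the triangle inequalities among $i$, $c$ and $Z$. Moreover $d(P,Z)=1$, each $z_i\le1/w_i$ is finite, and the weighted costs satisfy $SC(P)\ge3SC(Z)$. Finally, if type $i$ sends the message $\log j$, then in every scenario its distance vector satisfies
\begin{equation}\label{eq:msg}
a_j\le2a_1,\qquad\text{and}\qquad a_{2j}\ge2a_1\ \text{ if }2j\le m.
\end{equation}

Say that $P'$ \emph{dominates} $P$ if all types prefer $P'$ to $P$. A candidate that dominates a matching winner is itself a matching winner, so the set $\Omega$ of undominated matching winners is nonempty. For $P\in\Omega$, let $N(P)$ be the set of candidates at distance 0 from $Z$ in the scenario of $P$. We call these sets \emph{clusters}. Note that $P\notin N(P)$. Let $V(N)$ be the set of types whose first choice lies in $N$, and let $w(N)$ be their total weight. Let $B(P)$ be the set of types that rank $P$ above some member of $N(P)$.

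\begin{lemma}\label{lem:cluster}
Let $P\in\Omega$ have assignment $\pi$, and let $N=N(P)$.
\begin{enumerate}
\item[(i)] $N$ is a prefix of the ranking of every type in $V(N)$.
\item[(ii)] $\pi$ assigns the types in $B(P)$ only to members of $N$, and their total weight is $w(N)>0$.
\item[(iii)] $N$ contains a member of $\Omega$.
\item[(iv)] $N$ intersects every other cluster.
\end{enumerate}
\end{lemma}

\begin{proof}
In the scenario of $P$, the weighted form of \eqref{eq:match} holds with equality throughout. Therefore $t_i=z_i$ and $d(\tp(i),Z)=2z_i$ for all $i$, and $d(i,P)=z_i+d(c,Z)$ whenever $\pi(i,c)>0$. In particular $z_i=0$ exactly when $i\in V(N)$. Such a type has $d(i,c)=d(c,Z)$ for all $c$, which gives (i).

A type in $B(P)$ has $d(i,P)\le z_i$, so it is assigned only to members of $N$. Conversely, a type assigned to a member of $N$ lies in $B(P)$. So $B(P)$ has weight $w(N)$. It is nonempty because $Z$ does not dominate $P$. This gives (ii).

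For (iii), apply Lemma \ref{lem:ghs} to $B(P)$ and $N$, obtaining $P'\in N$. The other types prefer $P'$ to $P$ and can keep their assignments, so $P'$ is a matching winner. By (i), every candidate that dominates $P'$ also lies in $N$.

For (iv), suppose that two clusters $N_1,N_2$ are disjoint, with $|N_1|\le|N_2|$. Take $i\in V(N_1)$, with message $\log j$. In the scenario that defines $N_1$, this type has $a_1=0$. By \eqref{eq:msg} it has $a_j=0$, so $j\le|N_1|$. In the scenario that defines $N_2$, it has $a_1=z_i>0$, because $i\notin V(N_2)$. All of $N_2$ is at distance $a_1$ from it, and so is all of $N_1$, which it ranks higher. Thus $2j\le m$ and $a_{2j}=a_1$, contradicting \eqref{eq:msg}.
\end{proof}

Part (i) has the following consequence, for every cluster $N$ and every $P\in\Omega\cap N$:
\begin{equation}\label{eq:escape}
N(P)\not\subseteq N\quad\Longrightarrow\quad V(N)\subseteq B(P).
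\end{equation}

Call a set $S$ \emph{closed} if it is a cluster or equals $\cands$, and $N(P)\subseteq S$ for all $P\in\Omega\cap S$. Since $\cands$ is closed, there is an inclusion-minimal closed set $S$. It contains some $P\in\Omega$, so it properly contains a cluster. Let $\alpha>0$ be the largest value of $w(N)$ over the clusters $N\subsetneq S$, and let $N$ be inclusion-minimal among those that attain it.

The cluster $N$ is not closed, so some $P\in\Omega\cap N$ has $N(P)\not\subseteq N$. Choose such a $P$ with $|N(P)|$ as small as possible, and put $N'=N(P)\subsetneq S$. By \eqref{eq:escape}, part (ii) and the choice of $\alpha$, we have $w(N')=\alpha$ and $B(P)=V(N)$. Neither of $N,N'$ contains the other, so by (i) no type has its first choice in $N\cap N'$.

By (iv) there is a candidate $Q\in N\cap N'$. It is a matching winner, with the same assignment as $P$. Indeed, the types outside $B(P)$ prefer $Q$ to $P$. The types in $B(P)=V(N)$ are assigned to first choices in $N'$, which lie outside $N$ and so are ranked below $Q$. By (i), every candidate that dominates $Q$ also lies in $N\cap N'$, so we may take $Q\in\Omega$.

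The cluster $N(Q)\subsetneq S$ contains a first choice, so it is not contained in both $N$ and $N'$. Three cases remain.
\begin{itemize}
\item It is contained in neither. Then \eqref{eq:escape} gives $w(N(Q))\ge2\alpha$, contradicting the choice of $\alpha$.
\item It is contained only in $N$. Then \eqref{eq:escape}, applied to $N'$, gives $w(N(Q))\ge\alpha$. Since $Q\notin N(Q)$, this contradicts the minimality of $N$.
\item It is contained only in $N'$. Then $|N(Q)|<|N'|$, contradicting the choice of $P$.\qedhere
\end{itemize}
\end{proof}

\subsection{An Improvement Independent of the Number of Candidates}
We now check that the second threshold is no higher than $\log m$. Call a candidate \emph{supported} if the voters can be partitioned into sets $U,A,E$ with the following properties: it is a matching winner for the voters in $U$ (or $U$ is empty), everyone in $A$ approves it, $|A|\ge0.29n$, and $|E|\le0.05n$.

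\begin{mechanism}\label{mech:const}
Voter $i$ sends $J_i$. Elect a supported candidate if there is one, and a matching winner otherwise.
\end{mechanism}

\begin{theorem}\label{thm:const}
There is an absolute constant $\eps>0$ such that Mechanism \ref{mech:const} has distortion at most $3-\eps$. Thus $\delta(m,m)\le3-\eps$ for all $m$.
\end{theorem}

\begin{proof}
Let $Z$ be optimal. Suppose first that $c$ is supported, and let $x=d(c,Z)$. By \eqref{eq:match}, the terms $d(i,c)-3z_i$ have a nonpositive sum over $U$. They are at most $x$ on $E$. On $A$ they are at most $-z_i\le-x/3$, because $d(i,c)\le2z_i$. Hence
\[
SC(c)-3SC(Z)\le-0.04\,nx\le-0.04\,\big(SC(c)-SC(Z)\big),
\]
and so $SC(c)\le2.93\,SC(Z)$.

Now let $\eps=4^{-25}/200$, and suppose that a matching winner $P$ has $SC(P)>(3-\eps)SC(Z)$. It suffices to find a supported candidate. By \eqref{eq:match}, $SC(Z)>0$, so we may scale so that $SC(Z)=n$. Then $d(P,Z)\le4$, and \eqref{eq:match} gives $\sum_i(z_i-t_i)<\eps n$. Since $d(i,P)-z_i\le4$, the derivation of \eqref{eq:match} also gives $(2-\eps)n\le\sum_i\min\{2z_i,4\}$. So at least $0.3n$ voters have $z_i>1/2$.

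For one of the values $\kappa=4^{-s}/2$ with $s=1,\dots,25$, at most $0.04n$ voters have $\kappa<z_i\le4\kappa$. At most $0.01n$ voters have $z_i-t_i>\kappa$. Let $U=\{i:z_i\le\kappa\}$, let $A=\{i:z_i>4\kappa,\ z_i-t_i\le\kappa\}$, and let $E$ contain the other voters. These sets have the required sizes. Let $c$ be a matching winner for $U$ that is the first choice of a voter in $U$, or let $c=Z$ if $U$ is empty. Then $d(c,Z)\le2\kappa$. Every $i\in A$ has $d(i,c)\le z_i+2\kappa\le2(z_i-\kappa)\le2t_i$, so $c$ is supported.
\end{proof}

\section{Distortion Below 2}\label{sec:two}

\begin{theorem}\label{thm:two}
There is a mechanism with $O(\log^2m)$ extra bits and distortion at most $1.99$.
\end{theorem}

\noindent\emph{Outline.} Each voter describes her distances on the scales of her 1st, 2nd, 4th, 8th, \dots\ choices. If the scale that matters is not among these, then more than half of the candidates within that scale lie almost on top of her. This can be true of only one relevant location. We choose one finalist for the voters who did describe the right scale, take a second finalist at the exceptional location, and hold a runoff. We first prove the inequalities behind these two steps, assuming exact strengths.

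\subsection{Two Inequalities}
The first inequality justifies eliminating a candidate $Z$ whose total normalized cost is largest. For such a $Z$, the right side has a nonpositive sum over the voters.

\begin{lemma}\label{lem:elim}
Let $P,Z\in S\subseteq\cands$. Let $F\in S$ be farthest from $Z$, and suppose that $\rho=d(F,Z)>0$. Put $x=d(P,Z)/\rho$, $\lambda=x+\frac29$ and $\mu=\frac{1-x}2$. For every voter $i$, with $M=\max_{c\in S}d(i,c)$,
\[
d(i,P)-\frac{14}9\,z_i\le\rho\Big(\lambda\,\frac{d(i,P)-z_i}M+\mu\,\frac{d(i,F)-z_i}M\Big).
\]
\end{lemma}

\begin{proof}
Scale so that $\rho=1$, and write $p=d(i,P)$ and $z=z_i$. Since $d(i,F)\ge1-z$, it is enough to show that
\[
\Phi(p,M)=\lambda(p-z)+\mu(1-2z)-\big(p-\tfrac{14}9z\big)M\ge0 .
\]
We have $|z-x|\le p\le z+x$ and $z\le M\le z+1$. As $\Phi$ is affine in each of $p$ and $M$, we need only check the corners. Let $\gamma=\lambda x+\mu=x^2-\frac5{18}x+\frac12$. Completing squares shows that $\gamma\ge\frac9{20}$ and $\gamma-x\ge\frac4{45}$. Then
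\begin{align*}
\Phi(z+x,\,z+1)&=\tfrac59\big(z-\tfrac25\big)^2+\gamma-x-\tfrac4{45}\ge0,\\
\Phi(z+x,\,z)&=\tfrac59\big(z-\tfrac9{10}\big)^2+\gamma-\tfrac9{20}\ge0,\\
\Phi(x-z,\,z+1)&=\tfrac{23}9z^2-\big(2x-\tfrac{10}9\big)z+\gamma-x\ge\tfrac{23}9z^2-\tfrac89z+\tfrac4{45}>0,\\
\Phi(x-z,\,z)&=\tfrac{23}9z^2-\big(2x+\tfrac{13}9\big)z+\gamma>0.
\end{align*}
The last line holds because its discriminant in $z$ is $-(504x^2-698x+245)/81$, which is negative for all $x$.

It remains to treat $p=z-x$, where $z\ge x$. Here $p\le\frac{14}9z$, so the worst case is $M=z$, and
\[
\Phi(z-x,\,z)=\tfrac59z^2-(1-2x)z+\tfrac12-\tfrac{13}{18}x-x^2 .
\]
If $x\ge\frac13$, this is increasing for $z\ge x$, and at $z=x$ it equals $\Phi(x-z,z)>0$. If $x<\frac13$, its minimum over all $z$ is $\frac1{20}+\frac{97}{90}x-\frac{14}5x^2>0$.
\end{proof}

The second inequality concerns a runoff between candidates $P$ and $h$. The voters are a set $U$, together with $\nu|U|$ further voters located at $h$.

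\begin{lemma}\label{lem:runoff}
Let $D=d(h,P)>0$ and $0.09\le\nu\le0.7$. Let $\bar p$, $\bar h$ and $\bar u$ be the averages of $d(i,P)$, $d(i,h)$ and $u_i=\frac{d(i,h)}{d(i,h)+d(i,P)}$ over a nonempty set $U$ of voters. Put $\Lambda=\frac9{14}(1-\nu)\bar p+\nu\bar h$.
\begin{enumerate}
\item[(a)] If $\bar u\le\nu+0.3$, then $\bar h\le1.989\,\Lambda$.
\item[(b)] If $\bar u\ge\nu+0.3$, then $\bar p+\nu D\le1.989\,\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale so that $\bar h+\bar p=1$, and let $s_i=d(i,h)+d(i,P)\ge D$. Then $D\le1$. The quantity $d(i,h)-d(i,P)-D(2u_i-1)$ equals $(d(i,h)-d(i,P))(1-D/s_i)$, so its absolute value is at most $D(1-D/s_i)$. By convexity, the average of $1/s_i$ is at least 1. Therefore
\begin{equation}\label{eq:run}
\big|\bar h-\bar p-D(2\bar u-1)\big|\le D(1-D).
\end{equation}

(a) Put $\theta=\nu+0.3\le1$. By \eqref{eq:run}, $\bar h-\bar p\le2D\theta-D^2\le\theta^2$, so $\bar p\ge\frac{1-\theta^2}{1+\theta^2}\bar h$. Substituting this in $\Lambda$ gives
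\[
\Lambda\ge\Big(\frac12+\frac{230\theta^3-229\theta^2+50\theta+5}{140(1+\theta^2)}\Big)\bar h .
\]
With $y=\theta-\frac12\ge-0.2$, the numerator is $(230y+116)y^2-6.5y+1.5\ge70y^2-6.5y+1.5>1.3$. The denominator is at most 280. So $\Lambda\ge0.504\,\bar h$, which proves (a).

(b) By \eqref{eq:run}, $\bar p\le\frac12(1-D^2)+(0.7-\nu)D$. So $N=\bar p+\nu D$ is at most $0.745$. Put
\[
\alpha=23\nu-2>0,\qquad\beta=\alpha(0.7-\nu)+7\nu,\qquad\gamma=14\nu-0.03 .
\]
Then $14\Lambda-7N=14\nu-\alpha\bar p-7\nu D\ge14\nu-\psi$, where $\psi=\frac\alpha2(1-D^2)+\beta D$. We claim that $\psi\le\gamma$. This gives $14\Lambda\ge7N+0.03\ge7.04N$, which proves (b).

Note that $\gamma-\beta=23\nu^2-11.1\nu+1.37$ is positive for all $\nu$. If $\alpha\le\gamma$, then $\psi\le\alpha(1-D)+\beta D\le\gamma$. Otherwise $\nu>0.2188$, and so $\gamma+\beta=-23\nu^2+39.1\nu-1.43>6$. Hence
\[
\gamma^2-\beta^2-(\alpha-\gamma)^2\ge6(\gamma-\beta)-(9\nu-1.97)^2=57\nu^2-31.14\nu+4.3391>0,
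\]
as the last quadratic has negative discriminant. This says that $\beta^2\le\alpha(2\gamma-\alpha)$. Maximizing over $D$ now gives $\psi\le\frac\alpha2+\frac{\beta^2}{2\alpha}\le\gamma$.
\end{proof}

\subsection{The Mechanism}
Let $\eta=10^{-4}$. Let $\eps\le0.01$ be a small absolute constant, to be fixed at the end, with $1/\eps$ an integer. Put $R=5/\eps^2$.

A voter's \emph{anchors} are the entries $a_r$ of her distance vector for which $r\le m$ is a power of two, including $r=1$. For each anchor $a_r$ and each $q=0,1,\dots,R^4$, she reports the number of candidates at distance at most $qa_r/R^2$. This message is scale-invariant and has $O(\log^2m)$ bits.

\begin{mechanism}\label{mech:two}
Given the rankings and these messages, proceed as follows, stopping as soon as a candidate is elected.
\begin{enumerate}
\item Let $Q$ be a matching winner. Let $S_0$ consist of $Q$ and every candidate that at least $\eta n$ voters prefer to $Q$. Write $M_i=\max_{c\in S_0}d(i,c)$. If some $M_i=0$, elect $Q$.

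\item Call voter $i$ \emph{visible} if she has an anchor in $[M_i/R,\,RM_i)$, and \emph{hidden} otherwise. Let $U$ be the set of visible voters. For each $i\in U$ fix such an anchor $a_r$, and let $\hat d(i,c)$ be $d(i,c)$ rounded up to a multiple of $a_r/R^2$ and capped at $R^2a_r$.

\item For a hidden voter $i$, let $T_i$ be her first $r$ candidates, where $r$ is the largest power of two with $a_r<M_i/R$. Choose a hidden voter $i^*$ for whom the set $H$ of hidden voters $j$ with $T_j\cap T_{i^*}\ne\emptyset$ is largest, and let $h=\tp(i^*)$. Let $E$ contain the other hidden voters. (If nobody is hidden, $H=E=\emptyset$.) If $|E|>\eps n$, elect $Q$.

\item Starting from $S=S_0$, repeatedly delete a candidate $c\in S$ that maximizes
\[
\sum_{i\in U}\frac{\hat d(i,c)}{\max_{c'\in S}\hat d(i,c')},
\]
where $0/0=1$, until a single candidate $P$ remains.

\item Let $\nu=|H|/|U|\in[0,\infty]$. If $\nu\le0.1$, elect $P$. If $\nu\ge0.6$, elect $h$. Otherwise, let $\hat u$ be the average over $U$ of $\hat d(i,h)/(\hat d(i,h)+\hat d(i,P))$. Elect $h$ if $\hat u\le\nu+0.3$, and elect $P$ if not.
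\end{enumerate}
\end{mechanism}

Every step can be carried out from the ballots. The ranking identifies the candidate that attains $M_i$. The counts for $q=0,R,R^3$ compare its distance with $0$, $a_r/R$ and $Ra_r$. The numbers $\hat d(i,c)$ are known up to a factor depending on $i$, which cancels. Also $T_i$ is well defined, because $a_1\le M_i$ forces $a_1<M_i/R$ for a hidden voter.

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $Z^*$ be an optimal candidate, let $Z$ be a best candidate in $S_0$, and let $\Delta$ be the diameter of $S_0$. We measure errors against $\Gamma=\sum_iM_i$. The constants in $O(\cdot)$ below are absolute and do not depend on $\eps$.

\medskip\noindent\emph{The shortlist.}
Suppose that $Z^*\notin S_0$, and let $x=d(Q,Z^*)$. At least $(1-\eta)n$ voters prefer $Q$ to $Z^*$. So $SC(Z^*)\ge(1-\eta)nx/2$ and $SC(Q)\le SC(Z^*)+\eta nx$. Whether or not $Z^*\in S_0$, we conclude that
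\begin{equation}\label{eq:short}
SC(Z)\le\frac{1+\eta}{1-\eta}\,SC(Z^*).
\end{equation}
A voter who prefers $c$ to $Q$ has $d(c,Q)\le2d(i,Q)$. So every $c\in S_0$ satisfies $\eta n\,d(c,Q)\le2SC(Q)\le6SC(Z)$. Since $\Delta/2\le M_i\le z_i+\Delta$, it follows that
\begin{equation}\label{eq:gamma}
n\Delta/2\le\Gamma\le(1+12/\eta)\,SC(Z).
\end{equation}
We will show that the winner $W$ satisfies
\begin{equation}\label{eq:goal}
SC(W)\le1.989\,SC(Z)+O(\eps\Gamma).
\end{equation}
By \eqref{eq:short} and \eqref{eq:gamma}, this proves the theorem once $\eps$ is small enough. If some $M_i=0$, then $\Delta=0$ and \eqref{eq:goal} is immediate. So assume that every $M_i$ is positive.

\medskip\noindent\emph{The hidden voters.}
A hidden voter $i$ has fewer than $2|T_i|$ candidates at distance less than $RM_i$. This is because her next anchor, if there is one, is at least $RM_i$.

Call a hidden voter \emph{near} if $M_i\le\Delta/\eps^2$. Let $i$ and $j$ be near, with $|T_i|\le|T_j|$. Every candidate in $T_i\cup T_j$ is at distance less than $M_i+2M_j\le(1+4/\eps^2)M_i\le RM_i$ from $i$. So $T_i$ and $T_j$ intersect. By the choice of $i^*$, then, $|E|$ is at most the number of hidden voters who are not near. Thus $|E|\Delta\le\eps^2\Gamma$. If $|E|>\eps n$, this gives $n\Delta\le\eps\Gamma$, and $Q$ satisfies \eqref{eq:goal}. From now on assume that $|E|\le\eps n$.

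For $j\in H$ we have $d(j,i^*)\le(M_j+M_{i^*})/R$ and $M_{i^*}\le M_j+d(j,i^*)$. Hence $M_{i^*}\le2M_j$, and
\[
d(j,h)\le(M_j+2M_{i^*})/R\le\eps^2M_j .
\]
So $SC_{U\cup H}(c)$ differs by at most $\eps^2\Gamma$ from
\[
SC'(c)=SC_U(c)+|H|\,d(h,c),
\]
where the last term is zero if $H$ is empty.

If $\nu>0.1$, then $|H|\ge n/12$. Since $d(h,Z)\le2M_j$ for all $j\in H$, in that case $d(h,Z)\le24\Gamma/n$. We always have $d(P,Z)\le2\Gamma/n$. Therefore $SC_E(W)\le SC_E(Z)+O(\eps\Gamma)$, and it suffices to prove \eqref{eq:goal} with $SC'$ in place of $SC$.

\medskip\noindent\emph{The elimination.}
For a visible voter, rounding adds at most $M_i/R$ to a distance, and the cap is at least $RM_i$. We claim that
\begin{equation}\label{eq:vis}
SC_U(P)\le\tfrac{14}9SC_U(Z)+O(\eps\Gamma).
\end{equation}
This is clear if $d(P,Z)\le\eps\Delta$. Otherwise, let $S$ be the set from which $Z$ is deleted, and use the notation of Lemma \ref{lem:elim}. Then $\eps\Delta<\rho\le\Delta$. Each voter has $M\ge\rho/2$, so $M_i\le M+\Delta\le3M/\eps$. Her rounding error is therefore at most $\eps M$, and her term in Step 4 is within $\eps$ of $d(i,c)/M$. Since $Z$ has the largest sum, $\sum_{i\in U}(d(i,c)-z_i)/M\le2\eps n$ for every $c\in S$. Summing Lemma \ref{lem:elim} over $U$ gives \eqref{eq:vis}.

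\medskip\noindent\emph{The runoff.}
If $\nu\ge0.6$, then $SC'(h)\le SC_U(Z)+|U|\,d(h,Z)\le\frac53SC'(Z)$, and we are done. Otherwise, define $D$, $\bar p$, $\bar h$ and $\Lambda$ as in Lemma \ref{lem:runoff}, taking $h=P$ if $H$ is empty. Then $SC'(h)=|U|\bar h$ and $SC'(P)=|U|(\bar p+\nu D)$. From $|U|\,d(h,Z)\ge SC_U(h)-SC_U(Z)$ and \eqref{eq:vis} we get
\[
SC'(Z)\ge(1-\nu)SC_U(Z)+\nu SC_U(h)\ge|U|\Lambda-O(\eps\Gamma).
\]
If $\nu\le0.1$, then $\bar p+\nu D\le(1+\nu)\bar p+\nu\bar h\le\frac{14}9\cdot\frac{11}9\Lambda\le1.91\Lambda$, and we are done.

Finally, let $0.1<\nu<0.6$. Then $|U|\ge n/2$ and $|U|(\bar p+\bar h)=O(\Gamma)$. If $nD\le\eps\Gamma$, both finalists have $SC'$ at most $SC_U(P)+\eps\Gamma$, and \eqref{eq:vis} finishes the proof. So suppose that $nD>\eps\Gamma$. Rounding changes $u_i$ by at most $M_i/(RD)$. If the cap applies to $d(i,h)$, then $u_i$ and its estimate both lie in $[1-2/R,1]$. Hence
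\[
|\hat u-\bar u|\le\frac{\Gamma}{RD|U|}+\frac2R\le\eps .
\]
If $h$ is elected, apply Lemma \ref{lem:runoff}(a) with $\nu+\eps$ in place of $\nu$. If $P$ is elected, apply Lemma \ref{lem:runoff}(b) with $\nu-\eps$. This shift changes each side of the conclusion by $O(\eps(\bar p+\bar h))$. In both cases,
\[
SC'(W)\le1.989\,|U|\Lambda+O(\eps\Gamma)\le1.989\,SC'(Z)+O(\eps\Gamma).\qedhere
\]
\end{proof}

\section{Conclusion}
With two candidates, a single bit of passion takes the distortion from 3 to below 2. With many candidates, the same gain comes in three stages. It takes about $\log\log m$ bits to gain anything, about $\log m$ bits to gain a constant, and $\Theta(\log^2m)$ bits to get a constant below 2. No fixed number of bits helps for all $m$. Still, for large $m$ a well-chosen question needs far fewer bits than marking every pair, or even every consecutive pair, as strong or weak.

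We have not determined the distortion between the last two thresholds. In particular, we do not know whether the staircase of Theorem \ref{thm:stair} is tight, or whether $O(\log m)$ bits suffice for distortion $2+\eps$. Our lower bounds also rely on all voters answering the same question, in one round and without reference to names. It would be interesting to know how much can be saved by asking about strengths only after the rankings have been seen.

\end{document}
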